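# Nearly Two-Fifths of the Maximin Share for Many Agents with Fractionally Subadditive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximin-share (MMS) allocations of indivisible items among $n$ agents with fractionally subadditive (XOS) valuations. Akrami, Mehlhorn, Seddighin and Shahkarami proved that a $3/13$-MMS allocation always exists. Later work raised the factor to $5/16$ for every $n$, and to $1/3-o(1)$ as $n$ grows. No factor above $1/2$ can be guaranteed for any $n\ge2$. We prove that for every $\varepsilon>0$, every XOS instance with sufficiently many agents has a $(2/5-\varepsilon)$-MMS allocation. The required number of agents depends only on $\varepsilon$, and no agent is left out. The proof combines a potential supported by capped item prices with a stability lemma for rainbow matchings. The same potential shows that, for every $n$, the maximin share of an XOS valuation is at least $2/5$ of its anyprice share with entitlement $1/n$.

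## 1 Introduction

A basic task in fair division is to distribute a set $\mathcal M$ of indivisible items among $n$ agents, where agent $i$ evaluates sets of items by a function $v_i$. The *maximin share* of Budish [3] is the value an agent can secure by cutting $\mathcal M$ into $n$ parts and choosing last:
$$\mathsf{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_{j}\ v_i(P_j).$$
An allocation is $\alpha$-MMS if each agent $i$ receives value at least $\alpha\,\mathsf{MMS}_i$. Since $\alpha=1$ is unattainable even for additive valuations [11], one asks for the best $\alpha$ in each valuation class.

This paper concerns fractionally subadditive (XOS) valuations, which are maxima of additive functions. Ghodsi et al. [10] gave the first constant guarantee for this class. They also showed that no factor above $1/2$ is possible, for every $n\ge 2$. Table 1 lists the main improvements.

| Reference | Guarantee | Number of agents |
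|---|---|---|
| Ghodsi et al. [10] | $1/5$ | any |
| Akrami et al. [1] | $3/13$ | any |
| Feige and Grinberg [6] | $4/17$ | any |
| Li and Sun [12] | $5/16$ | any |
| Feige and Grinberg [7] | $11/40$, then $1/3-o(1)$ | large |
| This paper | $2/5-o(1)$ | large |

*Table 1: MMS guarantees for XOS valuations. The limit $1/3$ is stated in the proceedings version of [7], as reported in [9].*

### 1.1 Our Results and Techniques

**Theorem 1.1.** *For every $\varepsilon>0$ there is an $n_0$ such that every instance with $n\ge n_0$ agents and XOS valuations has a $(2/5-\varepsilon)$-MMS allocation.*

The theorem places no restriction on the number of items or on their values. It is an existence result, and it does not improve the known bounds for small $n$.

Our second result holds for every $n$. It compares the maximin share with the anyprice share (APS) of [2], a comparison also studied in [7].

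**Theorem 1.2.** *For every $n$ and every XOS valuation, the maximin share with $n$ parts is at least $2/5$ of the anyprice share with entitlement $1/n$.*

**Capped prices.** We serve the agents one at a time with random sets. Each waiting agent has a potential that measures what is left of her MMS partition. It starts at $n$ or more, and we want each step to cost about one unit. Each agent also has item prices that bound the decrease of her potential.

We construct these prices so that they never exceed $2/3$. Moreover, any price vector with the same cap that charges at least $1$ for each of the agent's acceptable sets has a total at least as large as hers. The minimax theorem then shows that the agent with the *largest* total price can be served at an expected cost close to $1$ to all other agents simultaneously.

**Serving every agent.** Random fluctuations require some spare potential. Bundles with three valuable items, which we call triangular, have none. If enough agents have many other bundles, an initial phase creates the spare potential. Otherwise, we show that either a rainbow matching completes the allocation, or nearly all agents have nearly the same triples of valuable items. In the latter case only a few agents need anything beyond these triples, and we have much freedom in choosing who they are.

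**Ideas from earlier work.** The outline of a randomized greedy allocation tracked by a potential comes from Feige and Grinberg [7]. To our knowledge, so does the device of letting later agents take a few items from earlier ones. Potentials based on the margin above the target appear in [7, 9]. Bounding losses by additive supports, removing large items, and halving MMS bundles go back to [10, 1].

### 1.2 Further Related Work

**Maximin share.** For additive valuations, the attainable factor tends to $1$ as $n$ grows [8]. For subadditive valuations, constant factors are now known [5, 14]. For XOS agents with arbitrary entitlements, a quarter of the APS can be guaranteed [9].

**Rainbow matchings.** Grinblat's problem concerns rainbow matchings in multigraphs whose colour classes are disjoint unions of cliques [4, 13]. Its extremal example repeats the same triangles in every colour, and Munhá Correia and Sudakov [13] ask whether this example is stable. Lemma 5.1 is a statement of this kind for colour classes consisting of triangles. Its proof uses switching arguments, as is usual in that area.

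## 2 Preliminaries

A valuation $v$ is *XOS* if $v(S)=\max_k u_k(S)$ for finitely many nonnegative additive functions $u_k$. For a vector $y$ on the items, write $y(S)=\sum_{e\in S}y(e)$. Let $x_+=\max(x,0)$. XOS valuations are monotone, so we may leave items unallocated.

Fix $0<\varepsilon<1/10$. We may assume that all maximin shares are positive. Indeed, an agent with share zero can be replaced by a copy of an agent with a positive share, and if all shares are zero there is nothing to prove.

For each part $P$ of an MMS partition of agent $i$, take an additive function in the representation of $v_i$ that attains $v_i(P)$. Restrict it to $P$, scale it to total $5/2$, and delete the items of weight zero. Call the result $w_P$. Then
$$v_i(S)\ \ge\ \tfrac25\,w_P(S)\,\mathsf{MMS}_i\qquad\text{for all } S\subseteq\mathcal M. \tag{1}$$

From now on, a *bundle* is a set $P$ with positive weights $w_P$ of total $5/2$, extended by zero outside $P$. An *instance* has $n$ agents, each with a family $\mathcal P_i$ of $n$ disjoint bundles.

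**Definition 2.1.** A set $T\subseteq P$ is *good* if $w_P(T)\ge1-\varepsilon$. An agent is *satisfied* if she receives weight at least $1-2\varepsilon$ from one of her bundles. An item $e\in P$ is *large* if $\{e\}$ is good. An instance is *reduced* if no bundle has a large item.

By (1), it suffices to satisfy every agent. We deal with large items in Section 6.

**Definition 2.2.** Let $P$ be a bundle without large items. An item of $P$ is *major* if its weight exceeds $1/2$, and *minor* otherwise. If $P$ has at least three major items, it is *triangular*, and its three heaviest items form its *triangle* (ties are broken arbitrarily). Otherwise $P$ is *splittable*.

Any two items of a triangle form a good set.

**Observation 2.3.** *A splittable bundle can be partitioned into two halves, each of weight at least $1$.*

*Proof.* Start with the heaviest item and add minor items until the weight reaches $1$. This is possible because at most one item is excluded. The resulting weight is below $3/2$. ∎

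**Observation 2.4.** *Let $X$ have weight $r\ge C>0$, and let each of its items have weight at most $\tau$. For every vector $Y\ge0$, some $T\subseteq X$ has weight at least $C$ and $Y(T)\le (C+\tau)Y(X)/r$.*

*Proof.* Sort $X$ by increasing ratio of $Y$ to weight, and take the shortest prefix of weight at least $C$. Its weight is below $C+\tau$, and its ratio is at most $Y(X)/r$. ∎

## 3 Potentials and Capped Prices

Fix a bundle $P$ without large items, and write $w=w_P$.

**Definition 3.1.** A *cover* of $Q\subseteq P$ is a vector $Y\in[0,2/3]^Q$ such that $Y(T)\ge1$ for every good $T\subseteq Q$.

To see why the cap helps, suppose that $Q$ consists of one item of weight close to $1$ and many tiny items that together are not quite good. Without the cap, price $1$ on the first item would suffice. With the cap, a cover must also pay for the tiny items. The next lemma quantifies this.

**Lemma 3.2.** *Let $Q=X\cup\{g\}$, where $g$ is a major item of weight $1-C$, and $X$ consists of minor items of total weight $r\ge C$. Every cover $Y$ of $Q$ satisfies the following.*

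1. *If $r\ge1$, then $Y(Q)\ge\frac23w(Q)$.*
2. *If $L\ge\max(r+\frac12,\,1+C)$, then $Y(Q)\ge\min\left(\frac43,\frac{2r-C}{L}\right)$.*

*Proof.* Note that $0<C<1/2$, and that every subset of $X$ of weight at least $C$ has price at least $1-Y(g)$.

(1) Observation 2.4 with target $1$ gives $Y(X)\ge 2r/3$. So we may assume $Y(g)<\frac23(1-C)$. The same observation with target $C$ gives
$$Y(Q)\ge Y(g)+(1-Y(g))\,\frac{r}{C+1/2}.$$
The right side is nonincreasing in $Y(g)$. At $Y(g)=\frac23(1-C)$ it equals $\frac23(1-C+r)$.

(2) If $r\le C+1/2$, then $2r-C\le L$, and $Y(Q)\ge1$ suffices. Assume $r>C+1/2$.

Suppose that some $x\in X$ has weight at least $C$. Then so does $X\setminus\{x\}$, and
$$Y(Q)\ge Y(g)+2(1-Y(g))\ge 4/3.$$

Otherwise, Observation 2.4 gives $Y(X)\ge\mu(1-Y(g))$, where $\mu=r/(2C)\ge1$. If $r\le1$, then $L\ge3r/2$, and the cap gives $Y(Q)\ge(2+\mu)/3$. Hence
$$L\,Y(Q)\ge r+\frac{r^2}{4C}\ge 2r-C.$$
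If $r>1$, then $Y(X)\ge1$, so $Y(Q)\ge1+(1-1/\mu)Y(X)\ge2-2C/r$. Hence
$$L\,Y(Q)\ge\left(r+\tfrac12\right)\left(2-\tfrac{2C}{r}\right)=2r-C+\left(1-C-\tfrac Cr\right)\ge2r-C.\qquad∎$$

**Lemma 3.3.** *There is a monotone function $\varphi_P:2^P\to[0,2]$, and for each $Q\subseteq P$ a vector $y_{P,Q}\ge0$ supported on $Q$, with the following properties.*

- *(a) $\varphi_P(\emptyset)=0$. Also, $\varphi_P(P)=1$ if $P$ is triangular, and $\varphi_P(P)=1+\varepsilon/10$ if $P$ is splittable.*
- *(b) $\varphi_P(Q)-\varphi_P(Q\setminus R)\le y_{P,Q}(R)$ for every set $R$.*
- *(c) $y_{P,Q}(e)\le\min(2/3,\,2w(e))$ for every $e$. The total $y_{P,Q}(Q)$ is at most $3/2$ if $P$ is triangular, and at most $2$ otherwise.*
- *(d) $y_{P,Q}(Q)\le Y(Q)$ for every cover $Y$ of $Q$.*

*Proof.* Suppose that $P$ has a triangle $\Delta$. Put $\varphi_P(Q)=\frac12(|Q\cap\Delta|-1)_+$. When this is positive, price each item of $Q\cap\Delta$ at $1/2$. All other prices are zero. A cover pays at least $1$ for two items of $\Delta$ and at least $3/2$ for three, so (a)–(d) hold.

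Now let $P$ be splittable. We first construct a monotone function $\psi$ with $\psi(\emptyset)=0$ and $\psi(P)=1$. Its prices $y$ will satisfy (b), (d) and
$$y(e)\le\min\left(\tfrac23-\tfrac\varepsilon3,\ \tfrac43w(e)\right),\qquad y(Q)\le\tfrac74. \tag{2}$$
Whenever $\psi(Q)=0$ we take $y=0$. In what follows, $X$ is the set of minor items of $Q$, $r=w(X)$, and $Y$ is a cover of $Q$.

**Case 1: $P$ has at most one major item.** Put $\psi(Q)=\frac23(w(Q)-1)_+$. If $s=w(Q)-1>0$, put $y(e)=\frac23\min(w(e),s)$ on $Q$. Properties (b) and (2) are immediate.

If $Q$ has no major item, (d) follows from Observation 2.4. Suppose it has one, of weight $1-C$. If $r\ge1$, then (d) follows from Lemma 3.2(1). If $r<1$, then $s=r-C$ and
$$y(Q)\le\tfrac23(s+r)=\tfrac23(2r-C)\le\tfrac43.$$
So (d) follows from Lemma 3.2(2) with $L=3/2$.

**Case 2: $P$ has two major items $a,b$.** Write $w(a)=1-A$ and $w(b)=1-B$, where $\varepsilon<A\le B<1/2$. The minor items of $P$ have total weight $t=\frac12+A+B$. Let $L=1+A+B$, and note that $L+B\le 4L/3$.

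Define new weights by $u(a)=\frac12+B$, $u(b)=\frac12+A$, and $u=w$ on the minor items. Put
$$\psi(Q)=\max\left\{\frac{(u(Q)-t)_+}{L},\ \ \frac12\cdot\mathbf 1[\{a,b\}\subseteq Q]\right\}.$$
Since $u(a)+u(b)=L$, we have $\psi(P)=1$.

Let $\psi(Q)>0$. If the second term attains the maximum, price $a$ and $b$ at $1/2$ and all other items at zero. Then (b), (d) and (2) hold.

Otherwise, put $s=u(Q)-t>0$ and $y(e)=\min(u(e),s)/L$ on $Q$. These prices bound the decrease of the first term, which gives (b). For (2), the total price is at most $1+t/L\le7/4$. A minor item costs at most its weight, and a major item costs at most
$$\frac{1/2+B}{1+A+B}\le\frac1{3/2+\varepsilon}\le\frac23-\frac\varepsilon3.$$

It remains to prove (d). As $s>0$, the set $Q$ contains a major item. If it contains both, then $s=r+1/2$, and $s/L>1/2$ gives $r>A$. There are three possibilities.

- *$Q$ has one major item, of weight $1-C$ with $C\in\{A,B\}$.* Then $s=r-C$, so $y(Q)\le(2r-C)/L\le(L+B)/L\le4/3$. Lemma 3.2(2) applies because $L=t+\frac12\ge\max(r+\frac12,1+C)$.

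- *$Q$ has both, and $r<B$.* Then $y(Q)\le(s+u(b)+r)/L\le(L+B)/L\le4/3$. Both $\{a,b\}$ and $X\cup\{a\}$ are good, so $Y(Q)\ge2-Y(a)\ge4/3$.

- *$Q$ has both, and $r\ge B$.* Observation 2.4 gives $(A+\frac12)Y(X)/r\ge1-Y(a)$ and $(B+\frac12)Y(X)/r\ge1-Y(b)$. Add these, and write $z=Y(a)+Y(b)\ge1$. Since $r\le L$,
$$Y(Q)\ge z+\frac rL(2-z)\ge1+\frac rL=\frac{u(Q)}L\ge y(Q).$$

**Adding the surplus.** In both cases, define
$$\varphi_P(Q)=\psi(Q)+\tfrac1{10}\big(\varepsilon-w(P\setminus Q)\big)_+ .$$
When $w(P\setminus Q)<\varepsilon$, add $\frac1{10}\min(w(e),\varepsilon)$ to the price of each $e\in Q$. Then (a) and (b) hold. The added prices total at most $1/4$, so (2) gives (c). Whenever prices are added, both halves of $P$ meet $Q$ in good sets. Every cover then has total at least $2$, which gives (d). ∎

A *packing* is a finite family of bundles without large items, each with a *multiplicity* $\lambda_P\ge0$ and a *remainder* $Q_P\subseteq P$. We require the *load* $\sum_{P\ni e}\lambda_P$ of each item $e$ to be at most $1$. Its potential, price vector and total price are
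$$\Phi=\sum_P\lambda_P\,\varphi_P(Q_P),\qquad y=\sum_P\lambda_P\,y_{P,Q_P},\qquad K=y(\mathcal M).$$
By Lemma 3.3, all entries of $y$ are at most $2/3$, and $K\ge\Phi$. Deleting a set $R$ from all remainders lowers $\Phi$ by at most
$$y(R)\le2\sum_P\lambda_Pw_P(R). \tag{3}$$

**Lemma 3.4.** *Consider a packing, a number $0<\delta\le1$, and a vector $Y\in[0,2/3]^{\mathcal M}$ with $Y(\mathcal M)\le K$. The bundles whose remainders contain a good set $T$ with $Y(T)\le1+\delta$ have total multiplicity at least $\delta K/4$.*

*Proof.* For every other bundle, $Y/(1+\delta)$ is a cover of its remainder. By Lemma 3.3(d) and the load bound, these other bundles contribute at most $K/(1+\delta)$ to $K$. The bundles in the statement therefore contribute at least $\delta K/2$, and each contributes at most $2\lambda_P$. ∎

The following consequence applies when we may choose which agents to serve from a large pool.

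**Lemma 3.5.** *Let $k\ge1$ be an integer and let $0<\sigma\le1$. Suppose that a packing has $\Phi\ge k-1+\sigma k$. Suppose also that each bundle has an owner, and that each owner holds total multiplicity at most $\sigma^2/16$. Then the remainders contain $k$ disjoint good sets with distinct owners.*

*Proof.* We repeatedly choose a good set of current price at most $1+\sigma/2$ and delete it from all remainders. After at most $k-1$ choices, $\Phi\ge\sigma k/2$. By Lemma 3.4 with $Y=y$, bundles of total multiplicity at least $\sigma^2k/16$ offer another such set. The owners used so far hold less than this. ∎

**Proof of Theorem 1.2.** The APS with entitlement $1/n$ is the largest $z$ for which there are sets of value at least $z$, with multiplicities summing to $n$ and all loads at most $1$ [2]. Assume $z>0$, and turn these sets into bundles as in Section 2.

We show by induction on $n$ that bundles with total multiplicity at least $n$ and loads at most $1$ contain $n$ disjoint good sets. If some bundle has a large item, take that item, discard all bundles containing it, and use the induction hypothesis. Otherwise $\Phi\ge n$. Split the bundles into copies of small multiplicity with distinct owners, and apply Lemma 3.5 with $k=n$ and $\sigma=1/n$.

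Thus the maximin share is at least $\frac25(1-\varepsilon)z$. Let $\varepsilon$ tend to zero. ∎

## 4 A Randomized Allocation Procedure

For later use, we describe the procedure in a slightly wider setting. There are at most $n$ agents. Each has at most $n$ bundles, now of weight *at most* $5/2$, and each item lies in at most three bundles of any one agent.

Put $\xi=n^{-1/8}$ and $W_i(S)=\sum_{P\in\mathcal P_i}w_P(S)$. A set $S$ *threatens* agent $i$ if $W_i(S)>\xi^{-2}$.

**Algorithm 1.**

1. Set $Q_P=\emptyset$ for each bundle $P$ that threatens more than $\xi n$ agents. Set $Q_P=P$ for all other bundles.
2. Based on the history, a *rule* either stops or names an unserved agent $j$ and a distribution over pairs $(P,T)$, where $P\in\mathcal P_j$ and $T\subseteq Q_P$ is good.
3. Draw $(P,T)$. Serve $j$ by giving her $T$, taking items from earlier agents if necessary.
4. For each unserved agent $i$, update her remainders as follows. If $T$ does not threaten $i$, delete $T$ from them. Otherwise, set $Q_{P'}=\emptyset$ for each $P'\in\mathcal P_i$ with $w_P(T\cap P')>\xi$, and leave the rest unchanged.
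5. Return to Step 2.

A round has *spread* $C$ if each bundle is drawn with probability at most $C/n$. A bundle is *fresh* if $w_P(P\setminus Q_P)\le\varepsilon$. In a reduced instance, the bundles of agent $i$ form a packing with multiplicities $1$. We denote its potential, prices and total price by $\Phi_i$, $y_i$ and $K_i$.

**Lemma 4.1.** *Fix a constant $C$, and suppose that each round $s$ has spread $C_s\le C$. With probability $1-o(1)$, the following hold for all $t$ and all agents $i$ who are unserved after $t$ rounds.*

- *(a) Every served agent is satisfied when the algorithm stops.*
- *(b) After $t$ rounds, at most $\frac8\varepsilon\sum_{s\le t}C_s+o(n)$ bundles of $i$ are not fresh.*
- *(c) In a reduced instance, after $t$ rounds,*
$$\Phi_i\ge\sum_{P\in\mathcal P_i}\varphi_P(P)-\sum_{s\le t}\mathbb E_s[y_i(T)]-o(n).$$

*Here $\mathbb E_s$ is the expectation over round $s$ given the history, using the prices at the start of that round. The error terms depend only on $n$, $C$ and $\varepsilon$.*

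*Proof.* In round $s$, each item is drawn with probability at most $3C_s/n$. Hence $\mathbb E_s[W_i(T)]\le8C_s$.

(a) Condition on an agent being served with $(P,T)$. Only agents threatened by $T$ can later take items of $T$, and by Step 1 there are at most $\xi n$ of them. Each takes $w_P$-weight at most $\xi$ from $T$, with conditional mean at most $8C/n$.

Let $Z$ be the sum of these weights. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbb E[e^{Z/\xi}]\le e^{16C}$. Thus $\Pr[Z>\varepsilon]\le e^{16C-\varepsilon/\xi}$, and a union bound proves (a).

(b), (c) For any agents $i,h$, we have $\sum_{P\in\mathcal P_i}W_h(P)\le8n$. So at most $8\xi^2n$ bundles of $i$ threaten $h$. Summing over $h$ shows that Step 1 empties at most $8\xi n$ remainders of $i$.

For (b), let $\Psi=\sum_{P\in\mathcal P_i}w_P(Q_P)$ and $d=W_i$. For (c), let $\Psi=\Phi_i$ and $d=y_i$. If $T$ does not threaten $i$, then $\Psi$ drops by at most $d(T)\le2\xi^{-2}$. If it does, then at most $8/\xi$ remainders are emptied. By Markov's inequality, the latter has probability at most $8C\xi^2$.

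Each drop therefore lies in $[0,O(\xi^{-2})]$ and has conditional mean at most $\mathbb E_s[d(T)]+O(\xi)$. By Azuma's inequality, the first $t$ drops exceed the sum of their conditional means by $\xi n$ with probability at most
$$\exp(-\Omega(\xi^6n))=\exp(-\Omega(n^{1/4})).$$
A union bound over $i$ and $t$ gives (c). It also gives (b), since a bundle that is not fresh has lost weight more than $\varepsilon$. ∎

Each rule below stops if its prescribed distribution is unavailable or does not have the stated spread. We check in each case that this does not happen on the event of Lemma 4.1.

**Lemma 4.2.** *Fix $0<\eta<1$, and let $n$ be sufficiently large. If at least $\eta n$ agents of a reduced instance each have at least $\eta n$ splittable bundles, then all agents can be satisfied.*

*Proof.* Let agent $i$ have $x_in$ splittable bundles. Put
$$\rho=\varepsilon\eta/200,\qquad \sigma=\rho\eta/8,\qquad \delta=\sigma/4,\qquad t_0=\lfloor\rho n\rfloor.$$
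We run Algorithm 1 in two phases.

**First phase.** In each of the first $t_0$ rounds, choose an unserved agent $j$ with $x_j\ge\eta$. Give each of her fresh bundles a score: $3/2$ if it is triangular and $2$ if it is splittable. Draw a fresh bundle $P$ with probability proportional to its score. If $P$ is triangular, let $T$ be a uniformly random pair from its triangle. Otherwise, let $T$ be the intersection of $Q_P$ with a uniformly random half. In both cases $T$ is a good subset of $Q_P$.

By induction and Lemma 4.1(b), these rounds have spread $2$, and at most $16\rho n/\varepsilon+o(n)\le\eta n/8$ bundles of $j$ are not fresh. Her total score $H$ is thus at least $(3/2+\eta/4)n$. Each item is drawn with probability at most $1/H$. By Lemma 3.3(c), every unserved agent $i$ has
$$\mathbb E_s[y_i(T)]\le\frac{K_i}H\le\frac{3/2+x_i/2}{3/2+\eta/4}\le1-\frac\eta8+\frac{x_i}3. \tag{4}$$

**Second phase.** Choose an unserved agent $j$ with the largest $K_j$, and suppose that $\Phi_j\ge\sigma n/2$. Let $Y$ be any convex combination of the price vectors of the unserved agents. Its entries are at most $2/3$, and $Y(\mathcal M)\le K_j$.

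By Lemma 3.4, at least $\delta\sigma n/8$ bundles of $j$ offer a good set with $Y(T)\le1+\delta$. Choosing uniformly among them has spread $C=8/(\delta\sigma)$. The distributions of spread $C$ form a compact convex set. So the minimax theorem gives a single such distribution with
$$\mathbb E_s[y_i(T)]\le1+\delta\quad\text{for all unserved } i. \tag{5}$$
We use this distribution.

It remains to check the assumption on $\Phi_j$. By Lemma 4.1(c), (4) and (5), after $t\ge t_0$ rounds every unserved agent has
$$
\begin{aligned}
\Phi_i&\ge n+\frac{\varepsilon x_in}{10}-t_0\Big(1-\frac\eta8+\frac{x_i}3\Big)-(t-t_0)(1+\delta)-o(n)\\
&\ge n-t+\sigma n-\delta n-o(n)\ \ge\ \sigma n/2.
\end{aligned}
$$
The second inequality uses $\rho/3\le\varepsilon/10$. Hence all agents are served, and they are satisfied by Lemma 4.1(a). ∎

## 5 Instances with Many Triangles

A *rainbow matching* gives disjoint pairs of items to distinct agents, each pair lying in a triangle of its agent. We first show that if every agent has almost enough triangles, then the only obstacle to matching all agents is that their triangles nearly coincide.

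**Lemma 5.1.** *There is an absolute constant $c$ with the following property. Let $\theta>0$, and let each of $N\ge1/\theta$ agents have at least $(1-\theta)N$ disjoint triangles. If no rainbow matching serves all agents, then at least $(1-c\sqrt\theta)N$ triples are each a triangle of at least $(1-c\sqrt\theta)N$ agents.*

*Proof.* We may assume that $\theta$ is small. Take a maximum rainbow matching. Let $J$ be the set of served agents, with pairs $\{u_j,u'_j\}$, and let $U$ be the union of these pairs. Call items outside $U$ *free*. Fix an unserved agent $i$. Each of her triangles has at least two items in $U$, so $|J|\ge(1-\theta)N$.

If $u\in U$ lies in a triangle of agent $h$ with exactly one free item, denote that item by $z_h(u)$. The partial map $z_h$ takes each value at most twice.

Call $h$ *blocked* if at most one of her triangles has two or more free items. Let $t_2$ and $t_3$ count the triangles of a blocked agent with two and three items in $U$. Then
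$$t_2+t_3\ge(1-\theta)N-1\qquad\text{and}\qquad 2t_2+3t_3\le2N.$$
So $t_2\ge(1-6\theta)N$, and $z_h$ is defined on all but at most $12\theta N$ items of $U$.

Agent $i$ is blocked. Moreover, if $z_i(u_j)$ is defined, then $j$ is blocked. Otherwise $i$ could take $\{u_j,z_i(u_j)\}$, and $j$ could take a free pair avoiding $z_i(u_j)$. Thus all but at most $12\theta N$ agents of $J$ are blocked.

Draw $j_1,\dots,j_4$ independently and uniformly from $J$, and put
$$f_0=z_i(u_{j_1}),\quad f_1=z_{j_1}(u_{j_2}),\quad f_2=z_{j_2}(u_{j_3}),\quad f_3=z_{j_3}(u_{j_4}),\quad f_4=z_{j_4}(u'_{j_2}).$$
With probability $1-O(\theta)$, the four agents are distinct and all five items are defined. In that event the five items cannot be distinct. If they were, agents $i,j_1,j_2,j_3,j_4$ could respectively take
$$\{u_{j_1},f_0\},\quad\{u_{j_2},f_1\},\quad\{u_{j_3},f_2\},\quad\{u_{j_4},f_3\},\quad\{u'_{j_2},f_4\},$$
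which would enlarge the matching.

Every coincidence other than $f_1=f_4$ has probability at most $2/|J|$. To see this, fix three of the agents and vary the fourth:

- for $f_r=f_s$ with $r<s\le3$, vary $j_{s+1}$;
- for $f_0=f_4$ and $f_3=f_4$, vary $j_2$;
- for $f_2=f_4$, vary $j_3$.

In each case one side stays fixed, and the other takes each value at most twice. Hence $f_1=f_4$ with probability $1-O(\theta)$.

By Markov's inequality, all but $O(\sqrt\theta)N$ agents $j\in J$ satisfy
$$\Pr_{h,h'\in J}\big[z_h(u_j)=z_{h'}(u'_j)\big]\ge1-\sqrt\theta,$$
where $h,h'$ are independent and both values are required to be defined. For such a $j$, some item $z$ equals $z_h(u_j)$ with probability at least $1-\sqrt\theta$. It then equals $z_{h'}(u'_j)$ with probability at least $1-2\sqrt\theta$.

So at least $(1-3\sqrt\theta)|J|$ agents $h$ have $z_h(u_j)=z_h(u'_j)=z$. Since an agent's triangles are disjoint, $\{u_j,u'_j,z\}$ is a triangle of each of them. Different agents $j$ give different triples. ∎

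Next we handle instances in which the triangles nearly coincide.

**Lemma 5.2.** *There is a $\gamma=\gamma(\varepsilon)>0$ such that the following holds for all sufficiently large $n$. If, in a reduced instance, at least $(1-\gamma)n$ triples are each a triangle of at least $(1-\gamma)n$ agents, then all agents can be satisfied.*

**Proof idea.** A common triangle serves one agent and has one item to spare. We contract it to a single item that represents the spare one, and serve the few additional agents in the contracted instance.

*Proof.* Put $\sigma=\varepsilon/2000$ and $\gamma=\sigma^2/16$. Start with $\lceil(1-\gamma)n\rceil$ of the given triples. Add further triples that are triangles of at least $3n/4$ agents, until none is left or we have $n$ triples. Call the chosen triples *cores*. Any two cores are triangles of a common agent, so they are disjoint. Let $p$ be their number, and put $k=n-p\le\gamma n$.

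An agent *misses* a core if it is not one of her triangles. She is *exceptional* if she misses more than $p/2$ cores, and *typical* otherwise. An exceptional agent misses at least $p/2-\gamma n\ge n/3$ of the initial triples. Each of these is missed by at most $\gamma n$ agents, so there are at most $3\gamma n$ exceptional agents.

Contract each core to one item. A bundle meeting a core keeps only its heaviest item in that core, and the contracted item stands for it. Disjoint sets in the contracted instance then correspond to disjoint original sets that together use at most one item of each core.

A core *dominates* a bundle if they share at least two items. Each core dominates at most one bundle of each agent, and a bundle that is not dominated loses nothing in the contraction.

**Step 1: exceptional agents.** Suppose that an agent misses $d>p/2$ cores. At least $n-(p-d)\ge d$ of her bundles do not have a core as their triangle. Only missed cores can dominate these, so at most $d/2$ of them are dominated by two or more cores.

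Each of the others loses weight at most $3/2$. Indeed, a larger loss requires a whole core whose two lighter items weigh more than $3/2$. That core would consist of major items of total weight above $9/4$, so it would be the bundle's triangle. The agent therefore has at least $d/2\ge n/5$ contracted bundles of weight at least $1$.

Run Algorithm 1 on the exceptional agents with these bundles. In each round, take the remainder of a uniformly random fresh bundle. By induction and Lemma 4.1(b), at least $n/5-240\gamma n/\varepsilon-o(n)\ge n/10$ bundles are fresh, and the spread is $10$. So all exceptional agents are satisfied with probability $1-o(1)$. Each contracted or ordinary item belongs to the set $U_0$ of drawn items with probability at most $3\gamma n\cdot30/n=90\gamma$.

**Step 2: serving $k$ typical agents.** If $k=0$, skip this step. Otherwise, take $k$ bundles of each typical agent that are not dominated, and give each multiplicity $1/n$. Only agents who miss a core contribute to its load, so its load after contraction is at most $3\cdot\frac14$. Thus these bundles form a packing in the contracted instance. Its total multiplicity is between $(1-3\gamma)k$ and $k$, and each agent holds $k/n\le\gamma$.

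By Markov's inequality, we can fix a successful outcome of Step 1 with
$$\sum_P\lambda_Pw_P(U_0)\le450\gamma k. \tag{6}$$
Set $Q_P=P\setminus U_0$. If the splittable bundles have total multiplicity at least $k/100$, then (3) and (6) give
$$\Phi\ge(1-3\gamma)k+\varepsilon k/1000-900\gamma k\ge k+\sigma k.$$
Lemma 3.5 then serves $k$ typical agents.

Otherwise, (6) shows that the triangles avoiding $U_0$ have total multiplicity at least $(0.99-903\gamma)k\ge0.98k$. Each triple occurs among them with total multiplicity at most $3/4$. For a triple containing a contracted core, this follows from the load bound. For any other triple, it follows from the choice of the cores, since $p<n$.

Take a maximum rainbow matching in these triangles, and suppose that it has fewer than $k$ pairs. Discard the triangles of the agents it serves. Multiplicity at least $0.97k$ remains, and each remaining triangle has at least two matched items. Call it *open* if it has exactly two. Let $h(u)$ be the multiplicity of the open triangles containing $u$. We claim that every matched pair $\{u,u'\}$ satisfies
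$$h(u)+h(u')\le7/4+6/n. \tag{7}$$

This is clear if $h(u)=0$. Otherwise, take an open triangle at $u$, with owner $i$ and unmatched item $z$. Every open triangle at $u'$ with a different owner contains $z$, or we could replace $\{u,u'\}$ by two pairs. If there is no such triangle, then $h(u')\le3/n$ and (7) holds.

If there is one, let $i'$ be its owner. By the same argument, every open triangle at $u$ not owned by $i'$ contains $z$. Apart from multiplicity $6/n$, the sum in (7) thus counts only triangles containing $z$. These have multiplicity at most $1$. Only $\{u,u',z\}$ is counted twice, and it has multiplicity at most $3/4$. This proves (7).

Now divide the multiplicity of each remaining triangle equally among its matched items. An item $u$ receives at most $1/3+h(u)/6$. By (7), a pair receives at most $23/24+1/n<0.97$. The total is below $0.97k$, a contradiction. So we can serve exactly $k$ typical agents in this case too.

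**Step 3: the remaining agents.** At most $p$ agents remain, all typical, and each core still has at least two unused items. Join each remaining agent to the cores that are her triangles. Every agent has at least $p/2$ neighbours. Every set of more than $p/2>n/4$ agents is adjacent to all $p$ cores. By Hall's theorem, the agents can be matched to distinct cores, and two unused items of her core satisfy each of them. ∎

## 6 $(2/5-\varepsilon)$-MMS Allocation

We first combine the preceding lemmas for reduced instances.

**Lemma 6.1.** *There is an $n_1=n_1(\varepsilon)$ such that, in every reduced instance with $n\ge n_1$ agents, all agents can be satisfied.*

*Proof.* Take $\gamma$ from Lemma 5.2, and choose $\eta$ sufficiently small in terms of $\varepsilon$ and $\gamma$. Let $S$ be the set of agents with at least $\eta n$ splittable bundles. By Lemma 4.2, we may assume $|S|<\eta n$.

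Run Algorithm 1, first serving each agent of $S$ with the remainder of a uniformly random fresh bundle. Call an agent outside $S$ *weak* if the items drawn so far meet more than $\sqrt\eta\,n$ of her triangles. If there are more than $12\sqrt\eta\,n$ weak agents, stop. Otherwise, serve each weak agent with a pair from the triangle of a uniformly random fresh triangular bundle, and then stop.

There are at most $13\sqrt\eta\,n$ rounds. By induction and Lemma 4.1(b), each has at least $n/2$ eligible bundles and hence spread $2$.

While $S$ is served, each item is drawn with probability at most $2\eta$. So the expected number of triangles of a given agent that are met is at most $6\eta n$. Two applications of Markov's inequality show that, with probability at least $1/2$, there are at most $12\sqrt\eta\,n$ weak agents. We can therefore fix an outcome in which the agents of $S$ and all weak agents are satisfied.

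There remain $N\ge(1-13\sqrt\eta)n$ agents. Each has at least
$$n-\eta n-\sqrt\eta\,n-24\sqrt\eta\,n\ge(1-26\sqrt\eta)N$$
triangles that avoid all drawn items. Apply Lemma 5.1 with $\theta=26\sqrt\eta$. If a rainbow matching serves all remaining agents, we are done. Otherwise, $(1-O(\eta^{1/4}))n$ triples are each a triangle of $(1-O(\eta^{1/4}))n$ agents. In that case we discard the partial allocation and apply Lemma 5.2 to the original instance. ∎

Allocating large items may leave too few agents for Lemma 6.1. In that case we use the freedom to choose who receives the large items.

**Theorem 1.1 (restated).** *For every $\varepsilon>0$ there is an $n_0$ such that every instance with $n\ge n_0$ agents and XOS valuations has a $(2/5-\varepsilon)$-MMS allocation.*

*Proof.* Let $n$ be sufficiently large compared with $n_1$. Take a maximum matching of agents to items that are large for them, and let $k$ be the number of unmatched agents. Every agent has at least $k$ bundles without matched items.

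If $k=0$, we are done. If $k\ge n_1$, keep $k$ such bundles for each unmatched agent. By maximality they form a reduced instance, and Lemma 6.1 applies. So assume $1\le k<n_1$.

Call an unmatched agent *flexible* if all but at most $n/(4n_1)$ matched items are large for her, and *inflexible* otherwise.

Consider an inflexible agent, and let $d>n/(4n_1)$ be the number of matched items that are not large for her. At least $d$ of her bundles contain no matched item that is large for her. At most $d/2$ of these contain two or more matched items. Hence she has at least $n/(8n_1)$ bundles whose unmatched items weigh more than $3/2$.

If there are flexible agents, let $J$ consist of the matched agents whose items are large for all flexible agents. Then $|J|\ge n-k-n/4\ge n/2$. No agent of $J$ has an unmatched large item, since she could take it and pass her item to a flexible agent. Form a packing from $k$ bundles without matched items of each agent of $J$, with multiplicities $1/|J|$ and full remainders. It has $\Phi\ge k$.

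Independently for each inflexible agent, choose one of the bundles found above uniformly at random, and mark its unmatched items. A given agent marks a given item with probability at most $8n_1/n$. Let $Z$ be the sum of the following quantities:

- for each inflexible agent, the weight of her marked items that another agent also marks;
- the decrease in $\Phi$ when all marked items are deleted from the remainders, if the packing was defined.

By (3), $\mathbb E[Z]=O(n_1^3/n)$. Fix an outcome with $Z<1/2$. Each inflexible agent is satisfied by the items that she alone marked. If there are no flexible agents, we are done.

Otherwise, after the marked items are deleted, $\Phi\ge k-1/2$. Each owner holds multiplicity $k/|J|\le1/(64k^2)$. Lemma 3.5 with $\sigma=1/(2k)$ satisfies $k$ agents of $J$ using unmatched, unmarked items. These agents pass their matched items to the at most $k$ flexible agents, one item each.

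All agents are now satisfied. By (1), agent $i$ receives value at least $\frac25(1-2\varepsilon)\mathsf{MMS}_i\ge(\frac25-\varepsilon)\mathsf{MMS}_i$. ∎

## 7 Future Directions

For many XOS agents, the best MMS guarantee lies between $2/5-o(1)$ and $1/2$. Our argument uses the value $2/5$ already in Observation 2.3: for a higher target, a bundle of five equal items has neither a triangle nor two acceptable halves.

**Question 1.** Do $(1/2-o(1))$-MMS allocations exist as the number of XOS agents grows?

The results of Section 3 hold for every $n$. The large number of agents is needed only to coordinate different valuations.

**Question 2.** Does every XOS instance have a $2/5$-MMS allocation?

Sections 5 and 6 use the disjointness of an agent's bundles, so our proof of Theorem 1.1 does not cover the anyprice share.

**Question 3.** Does Theorem 1.1 hold with the APS in place of the MMS?
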